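# OPTIMAL-RATE METHODS BASED ON CONSERVATIVE SEPARABLE APPROXIMATIONS FOR BOUND-CONSTRAINED CONVEX PROBLEMS WITH LIPSCHITZ HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a problem with only simple bounds, a method based on conservative convex separable approximations (CCSA) must lower the objective at every step and must never move a variable in its uphill direction. We prove that such a method can nevertheless attain Nesterov's rate. For a convex objective with $L$-Lipschitz gradient and $M$-Lipschitz Hessian, on a box of diameter $R$, a new rule for moving the asymptotes gives the error $O((LR^2+MR^3)/k^2)$ after $k$ outer iterations, with an absolute constant. No CCSA method has a better order in $k$ uniformly in the dimension. An outer iteration needs two gradients. A variant for problems without bounds needs only the gradient at the current point. The rate extends to convex nonlinear constraints that can be eliminated through a fixed set of basic variables and, with the help of auxiliary reference points, to arbitrary linear equality constraints. With one concave constraint, no CCSA method can guarantee a better order than $1/k$.

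**Key words.** convex programming, conservative approximations, method of moving asymptotes, acceleration, over-relaxation, complexity

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction.

Svanberg [16] introduced the class of CCSA methods, which contains a globally convergent version of the *method of moving asymptotes* (MMA) [15]. In an *outer* iteration, the problem functions are replaced by convex separable first order approximations at the current point. *Inner* iterations adjust these until they are *conservative*, that is, not below the true functions at the solution of the resulting subproblem. It was proved in [16] that the iterates approach the set of Karush–Kuhn–Tucker (KKT) points. The rule for moving the asymptotes was heuristic, and no rate was given. This paper asks how much can be gained by moving them well.

There is reason to expect little. If there are only simple bounds, a CCSA step has the form
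$$x'=x-D\nabla f(x),\qquad f(x')<f(x),\tag{1.1}$$
where $D$ is a nonnegative diagonal matrix. Nesterov's method, which has the optimal rate $O(1/k^2)$ on smooth convex problems [13], obeys neither condition. Its monotone variants [4] still violate the first. For the moving balls method [3], a close relative of CCSA methods, the rate proved on convex programs is $O(1/k)$ [5].

We show that steps of the form (1.1) attain the rate $O(1/k^2)$ on convex problems with Lipschitz gradient and Hessian. Two devices are combined. Each variable carries separate move lengths for going up and for going down, and these are learned from past gradients. Further, one asymptote is placed close behind each moving variable. This allows a conservative step to cross a valley and end almost at its starting level. Such a step preserves the available slope, while convexity adds the current optimality gap to it. The slope therefore grows linearly until it forces a large decrease.

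The closest earlier results concern a scalar $D$, mostly without the descent condition. Predetermined step lengths give the exponent $\log_2(1+\sqrt2)\approx1.272$ on smooth convex problems [2], and this is sharp [8]. Adaptive ones reach $51/40$ [18]. Scalar steps under a Lipschitz Hessian are studied in [6], [11], and [19]. Of these, [11] contains a monotone method for the convex case, while the methods in [19] let the objective increase. To our knowledge, no method satisfying both conditions in (1.1) was known to have the rate $O(1/k^2)$ on the class considered here.

Several ingredients have a history. Over-relaxation accelerates the solution of consistently ordered linear systems [17], whereas no structure of the Hessian is assumed here. Masking a momentum vector by the signs of the gradient appears in [10]. Our first rule uses the one-sided cumulative sums of Page [14], and our second uses the extragradient estimate of [12]. The trapezoidal rule is used for accelerated methods under a Lipschitz Hessian in, e.g., [9].

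Section 2 shows which steps can be produced by conservative approximations. The methods are described in sections 3 and 4 and analyzed in section 5. General constraints are treated in section 6, and lower bounds in section 7.

## 2. Considered problem and conservative steps.

We consider the problem
$$\text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\ i=1,\dots,m,\qquad x\in X,\tag{2.1}$$
where the $f_i$ are continuously differentiable and $X=\{x\in\mathbb R^n\mid x_j^{\min}\le x_j\le x_j^{\max}\}$. The bounds satisfy $x_j^{\min}<x_j^{\max}$ and may be infinite. A feasible starting point is assumed, so no artificial variables are needed. Norms are Euclidean, $\Pi_S$ is the projection on $S$, and $a^\pm=\max\{0,\pm a\}$, componentwise for vectors.

**Definition 2.1.** A step from a feasible point $x$ to $x'$ is *conservative* if there are a box $X'\subseteq X$, containing all points of $X$ near $x$, and convex, separable, twice continuously differentiable functions $g_0,\dots,g_m$ on $X'$ such that

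(a) $g_i(x)=f_i(x)$ and $\nabla g_i(x)=\nabla f_i(x)$ for all $i\ge0$;

(b) $x'$ is the unique minimizer of $g_0$ on $\{\xi\in X'\mid g_i(\xi)\le0,\ i\ge1\}$;

(c) $g_i(x')\ge f_i(x')$ for all $i\ge0$.

This is the outer iteration of [16, section 3]. In [16, section 4], the approximations are also required to be strictly convex and to come from a fixed family with shape parameters in a compact set. Our approximations are strictly convex when $m=0$, but we do not impose the compactness requirement. In particular, our asymptotes are unsymmetric and may be arbitrarily close to $x$.

Say that $d$ is *opposite* to $\gamma$ at $x$ if the following holds for each $j$. If $\gamma_j=0$, or if $x_j$ is at the bound toward which $-\gamma_j$ points, then $d_j=0$. Otherwise, $\gamma_jd_j<0$.

**Proposition 2.2.** *Let all $f_i$ be convex, and let $x$ and $x'=x+d$ be feasible with $f_0(x')<f_0(x)$. Let $\lambda_i\ge0$ satisfy $\lambda_if_i(x)=0$ for $i\ge1$, and put $\gamma=\nabla f_0(x)+\sum_{i\ge1}\lambda_i\nabla f_i(x)$. Let $J$ be a possibly empty index set such that $\gamma_j=0$ for $j\in J$ and the matrix $(\partial f_i(x)/\partial x_j)_{\lambda_i>0,\,j\in J}$ has linearly independent columns.*

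*If $d$ is opposite to $\gamma$ at $x$ in the components outside $J$, then the step is conservative. If $m=0$, then $g_0$ can be taken of the MMA form*
$$g_0(\xi)=r+\sum_{j}\Big(\frac{P_j}{u_j-\xi_j}+\frac{Q_j}{\xi_j-l_j}\Big),\qquad P_j,Q_j>0.$$

*Proof.* By convexity, $\beta=-\gamma^Td\ge f_0(x)-f_0(x')>0$. Choose $\kappa\in(0,\frac12)$ with $\kappa\beta<f_0(x)-f_0(x')$, and put $a=2\kappa/(2-3\kappa)$. For $-a<y<2$, let
$$\chi(y)=\frac{(1-y)^2}{(y+a)(2-y)}=-1+\frac1{2+a}\Big(\frac{(1+a)^2}{y+a}+\frac1{2-y}\Big),\qquad \phi(y)=\kappa\,(2a\chi(y)-1).$$
Then $\phi$ is strictly convex, with $\phi(0)=0$, $\phi'(0)=-1$, $\phi(1)=-\kappa$, and $\phi'(1)=0$. With $\tau_j=\xi_j-x_j$, define
$$\Phi(\xi)=\sum_{j\notin J,\ d_j\ne0}|\gamma_jd_j|\,\phi(\tau_j/d_j)+\sum_{j\notin J,\ d_j=0}\frac{\gamma_j\tau_j+(1+|\gamma_j|)\tau_j^2}{1-\tau_j^2}.$$
Every term has the MMA form. Let $X'$ be the intersection of $X$ with a closed box that lies strictly between the asymptotes and has $x$ and $x'$ in its interior. We have $\Phi(x)=0$ and $\nabla\Phi(x)=\gamma$. The minimum of $\Phi$ on $X'$ is $-\kappa\beta$, and it is attained exactly at the points that agree with $x'$ outside $J$.

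Let $W(\xi)=\Phi(\xi)-\gamma^T(\xi-x)$, so that $W(x')=(1-\kappa)\beta>0$, and put
$$g_i(\xi)=f_i(x)+\nabla f_i(x)^T(\xi-x)+\rho_iW(\xi).$$
For $i\ge1$, choose $\rho_i$ so that $g_i(x')=0$. Then $\rho_i\ge0$, since $f_i(x)+\nabla f_i(x)^Td\le f_i(x')\le0$. With $\rho_0=1-\sum_{i\ge1}\lambda_i\rho_i$,
$$g_0+\sum_{i\ge1}\lambda_ig_i=f_0(x)+\Phi .$$
Hence $g_0(x')=f_0(x)-\kappa\beta>f_0(x')\ge f_0(x)+\nabla f_0(x)^Td$, which shows that $\rho_0>0$. Thus all $g_i$ are convex, and (a) and (c) hold.

If $\xi$ is feasible in the subproblem, then $g_0(\xi)\ge f_0(x)+\Phi(\xi)\ge g_0(x')$. Equality requires that $\xi=x'$ outside $J$ and that $g_i(\xi)=0$ whenever $\lambda_i>0$. The $g_i$ are affine in the variables in $J$, so the rank assumption gives $\xi=x'$. This proves (b). □

It is therefore enough to construct descent steps with the right signs. The approximations that produce them are then given in closed form.

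## 3. General description of the methods.

In sections 3–5 we let $m=0$ and $f=f_0$, and we make the following assumption.

**Assumption A.** The function $f$ is convex and twice differentiable on $X$, with $\|\nabla^2f(x)\|\le L$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$, where $L>0$. The problem has an optimal solution $x^*$, with value $f^*$.

The outer iterations are grouped into *stages*. A stage starts from a feasible point $x^{(0)}$ and numbers $\Delta,R>0$ such that, with $\Lambda=L+MR$,
$$f(x^{(0)})-f^*\le\Delta\le\Lambda R^2,\qquad \|x-x^*\|\le R\ \text{ for all feasible $x$ with } f(x)\le f(x^{(0)}).\tag{3.1}$$
Its purpose is to halve the bound $\Delta$. Its parameters are
$$\theta=\sqrt{\Delta/(\Lambda R^2)}\le1,\qquad \alpha=\theta/100,\qquad \eta=1/(2\Lambda\theta),\qquad N=\lceil800/\theta\rceil .$$
We shall often use the identities
$$\Lambda\theta R^2=\Delta/\theta,\qquad \Lambda\theta\alpha R^2=10^{-2}\Delta,\qquad \Lambda\alpha^2R^2=10^{-4}\Delta .$$

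The stage consists of $N$ outer iterations. If a KKT point is met, it is optimal and the method stops, so we assume that this does not happen. Within iteration $k$ we write $x=x^{(k)}$ and $\gamma=\nabla f(x)$. A prime marks the corresponding quantity in iteration $k+1$.

Each rule in section 4 supplies a number $b>0$ and, for $0<t\le\alpha$, a direction $w(t)$ such that

(3.2a) $x+tw(t)$ is feasible and $w(t)$ is opposite to $\gamma$ at $x$;

(3.2b) $\|w(t)\|\le3R$ and $\gamma^Tw(t)\le-b$;

(3.2c) $\psi(t)=\big(f(x+tw(t))-f(x)\big)/t$ has Lipschitz constant $5\Lambda R^2$.

The inner iterations choose $t$ from function values only. If $\psi(\alpha)<0$, then $t=\alpha$. Otherwise, let $t_0=b/(5LR^2)$. Since $\psi(t)\le-b+\frac92LR^2t$, we have $t_0<\alpha$ and $\psi(t_0)<0$. Bisect $[t_0,\alpha]$ a total of $\lceil\log_2(5/\theta)\rceil$ times, keeping $\psi<0$ at the left end and $\psi\ge0$ at the right end. Let $t$ be the final left end. By (3.2c), $\psi(t)\ge-\Lambda R^2\alpha\theta=-\Delta/100$.

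The new point is $x'=x+tw$, where $w=w(t)$. It satisfies
$$f(x')<f(x),\qquad\text{and either}\quad t=\alpha\quad\text{or}\quad f(x)-f(x')\le t\Delta/100 .\tag{3.3}$$
By Proposition 2.2, the step is conservative. Note that a shortened step is required to give a *small* decrease, contrary to the usual linesearch conditions.

## 4. Two rules for updating the move lengths.

Both rules store a vector $\bar s=(\bar p,\bar q)\in\mathbb R^{2n}_+$ of upward and downward move lengths, which is zero at the start of a stage. The signs of $\gamma$ define a linear map $T$, with $\|T\|\le1$, by
$$(T(p,q))_j=\begin{cases}p_j&\text{if }\gamma_j<0,\\-q_j&\text{if }\gamma_j>0,\\0&\text{if }\gamma_j=0.\end{cases}$$

**Rule 1** (for $X=\mathbb R^n$). Let
$$s=\big((\bar p-\eta\gamma)^+,\ (\bar q+\eta\gamma)^+\big),\qquad w(t)=Ts,\qquad b=\eta\|\gamma\|^2 .$$
After the step, put $\bar s'=cs$, where $c=\min\{1,2R/\|s\|\}$.

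**Rule 2** (for any box $X$). Let
$$S=\{s=(p,q)\ge0\mid x+p\in X,\ x-q\in X,\ \|s\|\le R\}.$$
The stored vector always belongs to $S$. Let $d$ be the vector $\Pi_X(x-\gamma/L)-x$, shortened to length $R$ if it is longer. Calculate one additional gradient $h=\nabla f(x+\alpha T\bar s)$, and let
$$\hat G(t)=2\gamma+\frac t\alpha(h-\gamma),\qquad s(t)=\Pi_S\big(\bar s-\eta T^T\hat G(t)\big),$$
$$w(t)=Ts(t)+\alpha d,\qquad b=-\alpha\gamma^Td .$$
After the step, put
$$\hat s=\Pi_S\big(\bar s-\eta T^T(\gamma+\gamma')\big),\qquad \bar s'=\Pi_{S'}(\hat s).$$

If $R$ is at least the diameter of $X$, the norm constraint in $S$ is redundant and the projections are componentwise.

**Proposition 4.1.** *Both rules satisfy (3.2a)–(3.2c). In Rule 1, $\eta\|\gamma\|\le R$ and $\|s\|\le3R$. In Rule 2, $\|w(t)\|\le2R$.*

*Proof.* In Rule 1, $\|\gamma\|^2\le2L(f(x)-f^*)\le2L\Delta$, so $\eta\|\gamma\|\le R$. Since $0\le s\le\bar s+\eta(\gamma^-,\gamma^+)$, we get $\|w\|\le\|s\|\le3R$. Further, $\gamma_jw_j\le-\eta\gamma_j^2$, which gives (3.2a) and (3.2b). Finally, $\psi(t)=\int_0^1\nabla f(x+\tau tw)^Tw\,d\tau$ has Lipschitz constant $L\|w\|^2/2\le5\Lambda R^2$.

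In Rule 2, $x+tw(t)$ is a convex combination of $x$, $x+Ts(t)$, and $x+d$, all of which lie in $X$. The vector $d\ne0$ is opposite to $\gamma$. Each component of $Ts(t)$ is zero or has the sign of $d_j$. This gives (3.2a), (3.2b), and $\|w(t)\|\le2R$.

It remains to prove (3.2c). Since $\|h-\gamma\|\le L\alpha R$, both $s(t)$ and $w(t)$ have Lipschitz constant $\eta LR\le R/(2\theta)$. Let $s_1=s(t_1)$ and $s_2=s(t_2)$. The optimality condition for the projection $s_1$ gives
$$\eta\,\hat G(t_1)^TT(s_1-s_2)\le(s_1-\bar s)^T(s_2-s_1)\le2R\|s_1-s_2\|.$$
Hence $2\gamma^TT(s_1-s_2)\le(2R/\eta+L\alpha R)\|s_1-s_2\|\le5\Lambda\theta R\|s_1-s_2\|$. By symmetry, $\gamma^Tw(t)$ has Lipschitz constant $\frac54\Lambda R^2$.

The remaining part of $\psi(t)$ is $\int_0^1(\nabla f(x+\tau tw(t))-\gamma)^Tw(t)\,d\tau$. Its Lipschitz constant is at most
$$\frac L2\Big(2R+\frac{\alpha R}{2\theta}\Big)2R+\frac L2\,(2\alpha R)\frac R{2\theta}\le3LR^2.\qquad\square$$

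## 5. Theoretical analysis of the rate of convergence.

Let $R$ bound the distance to $x^*$ from every feasible point whose objective value does not exceed that of the starting point. For a bounded box, its diameter will do.

The complete method first takes one projected gradient step with step length $1/L$. This step is conservative by Proposition 2.2, and it gives $f-f^*\le LR^2/2$. The method then runs stages with $\Delta=2^{-r}\Lambda R^2$ for $r=0,1,2,\dots$.

**Theorem 5.1.** *Let Assumption A hold, let $L$, $M$, and $R$ be given, and let $0<\varepsilon<LR^2+MR^3$. Use Rule 2 or, if $X=\mathbb R^n$, either rule. Then every step is conservative, with an approximation of MMA form, and strictly lowers $f$. A point with $f(x)-f^*\le\varepsilon$ is reached within*
$$3000\sqrt{\frac{LR^2+MR^3}{\varepsilon}}\tag{5.1}$$
*outer iterations. Each of these uses one gradient under Rule 1, two gradients under Rule 2, and at most $6+\frac12\log_2(\Lambda R^2/\varepsilon)$ function values.*

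The proof is divided into four lemmas, all of which concern a single stage. Let $\delta_k=f(x^{(k)})-f^*$. The first lemma says that the uphill slope at the end of a step nearly matches the downhill slope at its beginning, unless $f$ has decreased substantially.

**Lemma 5.2.** *Each step satisfies* $(\gamma+\gamma')^Tw\ge-\frac2\alpha(\delta_k-\delta_{k+1})-0.03\Delta$.

*Proof.* Let $\varphi(\tau)=f(x+\tau w)$, with derivatives denoted by dots. Integration by parts gives
$$\varphi(t)-\varphi(0)-\frac t2\big(\dot\varphi(0)+\dot\varphi(t)\big)=\int_0^t\Big(\frac t2-\tau\Big)\Big(\ddot\varphi(\tau)-\ddot\varphi\big(\tfrac t2\big)\Big)d\tau\le\frac{M\|w\|^3t^3}{12}.$$
Thus $(\gamma+\gamma')^Tw\ge2\psi(t)-\frac92MR^3\alpha^2\ge2\psi(t)-0.001\Delta$. By (3.3), $\psi(t)\ge-(\delta_k-\delta_{k+1})/\alpha-0.01\Delta$. □

Say that a stage has *property P* if there are numbers $e_k\ge0$ and $B_k\ge0$, for $k=0,\dots,N$, satisfying the following conditions. First, $e_0\le4R^2$. Second, $B_k=-\nabla f(x^{(k)})^Tv^{(k)}$ for some $v^{(k)}$ with $\|v^{(k)}\|\le3R$ and $x^{(k)}+v^{(k)}$ feasible. Third, each step satisfies
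$$(\gamma+\gamma')^Tw\le B_{k+1}-B_k-\delta_{k+1}+\Lambda\theta(e_k-e_{k+1})+0.2\Delta .\tag{5.2}$$
The number $B_k$ is the slope mentioned in the introduction.

**Lemma 5.3.** *A stage with property P ends with $\delta_N\le\Delta/2$.*

*Proof.* Combine (5.2) with Lemma 5.2 and sum over $k$. Since $\delta_k$ is decreasing,
$$N\delta_N\le\frac2\alpha(\delta_0-\delta_N)+B_N+\frac{4\Delta}\theta+0.23N\Delta .$$
The point $x^{(N)}+\alpha v^{(N)}$ is feasible, so $f^*\le f(x^{(N)})-\alpha B_N+\frac92L\alpha^2R^2$. Hence $B_N\le\delta_N/\alpha+\Delta/\theta$. It follows that
$$\delta_N\le\frac{205\Delta}{\theta N}+0.23\Delta<\frac\Delta2.\qquad\square$$

To verify property P, we compare the move lengths with the ideal ones,
$$s^*=(z^+,z^-),\qquad z=x^*-x .$$
These satisfy $\|s^*\|=\|z\|\le R$ and $\|s^{*\prime}-s^*\|\le\|z'-z\|\le\alpha\|w\|$.

**Lemma 5.4.** *Rule 1 gives property P.*

*Proof.* We first show that, in every iteration, each vector $u$ with $-\bar q\le u\le\bar p$ satisfies
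$$\gamma^T(w+u)\le\gamma^Tz+\Lambda\theta\big(\|\bar s-s^*\|^2-\|s-s^*\|^2\big).\tag{5.3}$$
If $\gamma_j<0$, then $w_j=\bar p_j-\eta\gamma_j$ and $\gamma_ju_j\le-\gamma_j\bar q_j$. If $\gamma_j>0$, then $w_j=-\bar q_j-\eta\gamma_j$ and $\gamma_ju_j\le\gamma_j\bar p_j$. With $\tilde s=(\bar p-\eta\gamma,\bar q+\eta\gamma)$, it follows that
$$\gamma^T(w+u)\le\gamma^T(\bar p-\bar q)-\eta\|\gamma\|^2=\gamma^Tz+\frac1{2\eta}\big(\|\bar s-s^*\|^2-\|\tilde s-s^*\|^2\big).$$
Since $s=\tilde s^+$ and $s^*\ge0$, we have $\|s-s^*\|\le\|\tilde s-s^*\|$. This proves (5.3).

Let $e_k=\|s-s^*\|^2$ and $B_k=-\gamma^Tw$. For $k=N$, the vectors $s$ and $w$ are defined by the rule although no step is taken. In the first iteration $\|s\|=\eta\|\gamma\|\le R$, so $e_0\le4R^2$.

Apply (5.3) in iteration $k+1$ with $u=cw$. By convexity, $\gamma'^Tz'\le-\delta_{k+1}$. Therefore
$$c\,\gamma'^Tw\le B_{k+1}-\delta_{k+1}+\Lambda\theta\big(\|cs-s^{*\prime}\|^2-e_{k+1}\big).\tag{5.4}$$

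If $c<1$, then $c\|s\|=2R$, and
$$e_k-\|cs-s^*\|^2\ge(1-c)\|s\|\big((1+c)\|s\|-2R\big)=(1-c)\|s\|^2 .$$
Also, $\gamma'^Tw\le(\gamma'-\gamma)^Tw\le L\alpha\|w\|^2\le\Lambda\theta\|s\|^2$. Thus, for $c<1$ and trivially for $c=1$,
$$(1-c)\gamma'^Tw\le\Lambda\theta\big(e_k-\|cs-s^*\|^2\big).\tag{5.5}$$

Finally, the numbers $\|cs-s^{*\prime}\|$ and $\|cs-s^*\|$ are at most $3R$ and differ by at most $3\alpha R$. Their squares differ by at most $18\alpha R^2$, and $18\Lambda\theta\alpha R^2=0.18\Delta$. Adding (5.4), (5.5), and $\gamma^Tw=-B_k$ now gives (5.2). □

**Lemma 5.5.** *Rule 2 gives property P.*

*Proof.* Note that $s^*\in S$. Let
$$e_k=\|\bar s-s^*\|^2,\qquad B_k=-\gamma^TTs^*=\sum_j(\gamma_jz_j)^- .$$
Then $e_0\le R^2$, and $v^{(k)}=Ts^*$ has the required properties. Write $G=\gamma+\gamma'$, and let $s$ and $\hat G$ be the values at the accepted $t$. We estimate the three terms in
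$$G^Tw=G^TT(s-s^*)+G^TTs^*+\alpha G^Td .$$

The projections defining $\hat s$ and $s$ give
$$G^TT(\hat s-s^*)\le\Lambda\theta\big(e_k-\|\hat s-s^*\|^2-\|\hat s-\bar s\|^2\big),$$
$$\hat G^TT(s-\hat s)\le\Lambda\theta\big(\|\hat s-\bar s\|^2-\|s-\hat s\|^2-\|s-\bar s\|^2\big).$$
The vector $\hat G-\gamma$ is the value at $t$ of the linear interpolant of $\tau\mapsto\nabla f(x+\tau T\bar s)$ on $[0,\alpha]$. The interpolation error is at most $MR^2\alpha^2/8$. Also, $\|\gamma'-\nabla f(x+tT\bar s)\|\le L\alpha(\|s-\bar s\|+\alpha R)$. Hence $\|G-\hat G\|\le L\alpha\|s-\bar s\|+\Lambda\alpha^2R$, and
$$(G-\hat G)^TT(s-\hat s)\le\Lambda\theta\big(\|s-\bar s\|^2+\|s-\hat s\|^2\big)+2\Lambda\alpha^2R^2 .$$
Since $s^{*\prime}\in S'$, we have $e_{k+1}\le\|\hat s-s^{*\prime}\|^2\le\|\hat s-s^*\|^2+8\alpha R^2$. The sum of the last three displayed inequalities therefore gives
$$G^TT(s-s^*)\le\Lambda\theta(e_k-e_{k+1})+0.09\Delta .\tag{5.6}$$

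Each component of $Ts^*$ is either $0$ or $z_j$, and $z=z'+tw$. Therefore
$$\gamma'^TTs^*\le\sum_j(\gamma_j'z_j)^+\le\sum_j(\gamma_j'z_j')^++t\sum_j(\gamma_j'w_j)^+ .$$
The first sum on the right equals $B_{k+1}+\gamma'^Tz'$, which is at most $B_{k+1}-\delta_{k+1}$. Since $\gamma_jw_j\le0$, the second sum is at most $\|\gamma'-\gamma\|\,\|w\|\le4L\alpha R^2$. Thus
$$G^TTs^*\le B_{k+1}-B_k-\delta_{k+1}+0.001\Delta .\tag{5.7}$$

Finally, $\gamma^Td\le0$ gives $\alpha G^Td\le\alpha(\gamma'-\gamma)^Td\le2L\alpha^2R^2\le0.001\Delta$. Together with (5.6) and (5.7), this proves (5.2). □

*Proof of Theorem 5.1.* By Lemmas 5.3–5.5, each stage halves the bound $\Delta$, so (3.1) holds at the start of the next one. It suffices to complete the stages with $\Delta>\varepsilon$. In these, $1/\theta=2^{r/2}<K$, where $K=\sqrt{\Lambda R^2/\varepsilon}>1$. Since $N\le801/\theta$, the number of outer iterations is at most
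$$1+\frac{801K}{1-2^{-1/2}}\le3000K .$$
Each uses at most $2+\lceil\log_2(5/\theta)\rceil\le6+\log_2K$ function values. The remaining statements follow from (3.3) and Proposition 2.2. □

**Corollary 5.6.** *Let Assumption A hold, let $f$ be $\mu$-strongly convex on $X$, and let $\Delta_0>\varepsilon$ bound the initial gap $f-f^*$. Run stages with $\Delta=2^{-r}\Delta_0$ and $R=R_r=\sqrt{2\Delta/\mu}$. Then $f-f^*\le\varepsilon$ after at most*
$$1200\sqrt{L/\mu}\,\big\lceil\log_2(\Delta_0/\varepsilon)\big\rceil+7200\sqrt{MR_0/\mu}$$
*conservative steps.*

*Proof.* Condition (3.1) holds because $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ and $\mu\le L$. Stage $r$ has at most $801\sqrt2\,(\sqrt{L/\mu}+\sqrt{MR_r/\mu})$ steps, and $\sum_r\sqrt{R_r}\le6.3\sqrt{R_0}$. □

In particular, the square root of the condition number is attained on every strictly convex quadratic problem with simple bounds, however dense its Hessian is.

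## 6. Problems with general constraints.

We first treat nonlinear constraints by the elimination used in reduced gradient methods [1]. For an index set $J$, write $x=(\zeta,x_J)$ and $X=Z\times X_J$.

**Assumption B.** There are sets $I\subseteq\{1,\dots,m\}$ and $J\subseteq\{1,\dots,n\}$ of equal size, and a continuously differentiable map $\pi$ from $Z$ to the interior of $X_J$, such that the following holds at every point $x=(\zeta,\pi(\zeta))$.

(i) The point is feasible, with $f_i(x)=0$ for $i\in I$.

(ii) The matrix $(\partial f_i/\partial x_j)_{i\in I,\,j\in J}$ is nonsingular.

(iii) The numbers $\lambda_i$ defined by $\partial f_0/\partial x_j+\sum_{i\in I}\lambda_i\,\partial f_i/\partial x_j=0$, $j\in J$, are strictly positive.

For twice continuously differentiable data, the implicit function theorem gives Assumption B once $X$ is restricted to a small box around a regular KKT point. Here *regular* means that the active constraints $f_i\le0$ have strictly positive multipliers, and that their gradients with respect to the variables not at bounds are linearly independent. Strict complementarity is not needed for the bounds.

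**Theorem 6.1.** *Let all $f_i$ be convex, let Assumption B hold, and let the reduced objective $f(\zeta)=f_0(\zeta,\pi(\zeta))$ satisfy Assumption A on $Z$. Apply the method of Theorem 5.1 to $f$. Then the points $(\zeta^{(k)},\pi(\zeta^{(k)}))$ are joined by conservative steps for (2.1). The optimal value of (2.1) is approached within the bound (5.1), where $L$, $M$, and $R$ refer to $f$.*

*Proof.* For fixed $\zeta$, the point $\pi(\zeta)$ satisfies the KKT conditions of the convex problem in $x_J$, so it is optimal there. Thus $\min_Zf$ is the optimal value of (2.1).

At the current point, let $\lambda_i$ be as in (iii), with $\lambda_i=0$ for $i\notin I$, and let $\gamma$ be as in Proposition 2.2. With these $\lambda_i$ held fixed, $f(\zeta)=(f_0+\sum_i\lambda_if_i)(\zeta,\pi(\zeta))$ for all $\zeta$. Since $\gamma_J=0$, differentiation shows that $\nabla f$ consists of the components of $\gamma$ outside $J$. The step is opposite to $\gamma$ in these components and lowers $f_0$, so Proposition 2.2 applies. □

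Each evaluation of the reduced objective requires the solution of $|I|$ equations in $|I|$ unknowns.

For linear constraints, no regularity assumption is needed. The construction below uses a better feasible point as a reference, so it is not a practical algorithm. Its purpose is to bound the number of conservative steps that these problems require.

**Theorem 6.2.** *Let $X$ have finite diameter $R$, and consider the minimization of $f$ on $F=\{x\in X\mid Ax=\bar b\}$ under Assumption A. From every point of $F$, there is a sequence of conservative steps that reaches $f-f^*\le\varepsilon$ within the bound (5.1).*

*Proof.* Write each equality as two inequalities. By Proposition 2.2, a feasible descent step is conservative if it is opposite to $\gamma+A^T\lambda$ for some $\lambda$, where $\gamma=\nabla f(x)$. This holds for the initial gradient step, now projected on $F$. We keep the stages and inner iterations of section 3, with (3.2a) read in this sense.

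In each stage, fix $y\in F$ with $f(y)\le f^*+\Delta/10$. Nesterov's method supplies such a point with $O(1/\theta)$ gradients [13]. For $x\in F$, let $z=y-x$, let $C(x)$ be the box with opposite corners $0$ and $z$, and put
$$B(x)=\max\{-\nabla f(x)^Tv\mid v\in C(x),\ Av=0\}\ge0 .$$
By Hoffman's theorem [7], a nonempty polyhedron with a fixed matrix depends Lipschitz continuously on its right-hand side. Hence $B$ is uniformly continuous on $F$.

For $\nu>0$, let $w_\nu$ minimize
$$\gamma^Tw+\nu\|w\|^2+\nu^{-1}\operatorname{dist}(w,C(x))^2\quad\text{subject to}\quad x+w\in F .$$
The sum of the last two terms is separable, strictly convex, and differentiable, with zero gradient at $0$. By the KKT conditions, $w_\nu$ is therefore opposite to some $\gamma+A^T\lambda$. As $x$ is not optimal, $w_\nu\ne0$ and $\gamma^Tw_\nu<0$. Thus the constant direction $w(t)=w_\nu$ satisfies (3.2a)–(3.2c).

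Every limit point $v$ of $w_\nu$ as $\nu\to0$ attains $B(x)$. For $0\le t\le\alpha$, we have $z-v\in C(x+tv)$ and $A(z-v)=0$, so
$$B(x+tv)\ge-\nabla f(x+tv)^T(z-v).$$
By uniform continuity, $w=w_\nu$ can be chosen so close to $v$ that, whichever $t$ is accepted,
$$\gamma^Tw\le-B(x)+0.01\Delta,\qquad \gamma'^Tw\le B(x')+\gamma'^Tz+0.01\Delta .$$
Moreover, $\gamma'^Tz=\gamma'^T(y-x')+t\gamma'^Tw\le-\delta_{k+1}+0.1\Delta+L\alpha^2R^2$. Hence property P holds with $B_k=B(x^{(k)})$ and $e_k=0$. Lemmas 5.2 and 5.3 and the count in the proof of Theorem 5.1 now apply unchanged. □

## 7. Two lower bounds.

The following results hold for all sequences of conservative steps, even if the approximations are chosen with complete knowledge of the problem. The first uses Nesterov's chain function [13] and shows that the order in (5.1) is optimal.

**Proposition 7.1.** *For each $k\ge1$, there is a convex quadratic problem with $\|\nabla^2f\|\le L$, on a box of diameter $R$, and a starting point from which any $k$ conservative steps leave $f-f^*\ge LR^2/(8(k+1)^2)$.*

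*Proof.* Let $n=k+1$ and $X=[0,1]^n$, so that $R^2=n$. Start at $0$, and let
$$f(x)=\frac L8\Big((1-x_1)^2+\sum_{j<n}(x_j-x_{j+1})^2\Big),\qquad f^*=0 .$$
If $\partial f/\partial x_j=0$, then $x_j$ minimizes its own term of $g_0$, and by uniqueness it does not move. By induction, $x_j=0$ for all $j>i$ after $i$ steps. After $k$ steps we have $x_n=0$, so the $n$ differences in $f$ sum to $1$. Hence $f\ge L/(8n)=LR^2/(8n^2)$. □

The second result shows that convexity of the constraints cannot be dropped from Theorem 6.1. As in the first test problem of [16], the objective is convex and the constraint function is concave.

**Proposition 7.2.** *Let $k\ge1$ and $\omega=1/(4k)$, and consider*
$$f_0(x)=x_2+x_1^2-\omega x_1,\qquad f_1(x)=-x_2-x_1^2,\qquad X=[1,2]\times[-5,0].$$
*Assumption B holds, and the reduced objective is linear. Yet any $k$ conservative steps from $(1,-1)$ leave an optimality gap of at least $1/(8k)$.*

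*Proof.* Assumption B holds with $\pi(x_1)=-x_1^2$ and multiplier $1$. The reduced objective is $-\omega x_1$, and the optimal value is $-2\omega$.

Let $\sigma=-f_1(x)\ge0$, so that $f_0(x)=\sigma-\omega x_1$, and consider a conservative step $d$. The convex function $g_1$ lies above the linearization of $f_1$, and $g_1(x')\le0$. This gives $d_1^2\le\sigma'$.

The subproblem has a strictly feasible point: $x$ itself if $\sigma>0$, and otherwise $x$ with $x_2$ slightly increased. Thus $x'$ minimizes $g_0+\lambda g_1$ on $X'$ for some $\lambda\ge0$ with $\lambda g_1(x')=0$. It follows that $f_0(x')\le g_0(x')\le f_0(x)+\lambda f_1(x)$, that is,
$$\sigma'\le(1-\lambda)\sigma+\omega d_1 .$$

If $d_1\le0$, then $\sigma'\le\sigma$. If $d_1>0$, separability requires that $2x_1(1-\lambda)-\omega\le0$. Then $1-\lambda\le\frac12$, and $\sigma'\le\frac12\sigma+\omega\sqrt{\sigma'}$. In both cases, $\sigma\le4\omega^2$ implies $\sigma'\le4\omega^2$.

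Initially $\sigma=0$, so every step has $|d_1|\le2\omega$. After $k$ steps, $x_1\le\frac32$, and the gap is at least $\omega/2$. □

## 8. Conclusions.

On bound-constrained convex problems with Lipschitz gradient and Hessian, conservative separable approximations are compatible with the optimal rate $O(1/k^2)$. Every iterate is feasible, the objective always decreases, and no variable moves in its uphill direction. The same rate holds for the constrained problems of section 6, while a single concave constraint can restrict every CCSA method to the order $1/k$.

These results concern the new rules, not the updating rules of [16]. The constants have not been optimized, the methods need bounds on $L$, $M$, and $R$, and no numerical tests have been made. We have not settled whether the rate $O(1/k^2)$ can be attained for convex nonlinear constraints without Assumption B.

## REFERENCES

[1] J. Abadie and J. Carpentier, *Generalization of the Wolfe reduced gradient method to the case of nonlinear constraints*, in Optimization, R. Fletcher, ed., Academic Press, London, 1969.

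[2] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization*, Math. Program., 2025.

[3] A. Auslender, R. Shefi, and M. Teboulle, *A moving balls approximation method for a class of smooth constrained minimization problems*, SIAM J. Optim., 20 (2010), pp. 3232–3259.

[4] A. Beck and M. Teboulle, *Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems*, IEEE Trans. Image Process., 18 (2009), pp. 2419–2434.

[5] J. Bolte, Z. Chen, and E. Pauwels, *The multiproximal linearization method for convex composite problems*, arXiv:1712.02623.

[6] C. He and X. Jiang, *Gradient descent achieves $O(\varepsilon^{-7/4})$ convergence*, arXiv:2611.31917.

[7] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

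[8] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100.

[9] H. Li and Z. Lin, *Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity*, J. Mach. Learn. Res., 24 (2023).

[10] K. Liang, L. Chen, B. Liu, and Q. Liu, *Cautious optimizers: Improving training with one line of code*, arXiv:2411.16085.

[11] Y. Liu, Z. Zeng, and J. Zhang, *Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization*, arXiv:2611.33931.

[12] A. Nemirovski, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim., 15 (2004), pp. 229–251.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[14] E. S. Page, *Continuous inspection schemes*, Biometrika, 41 (1954), pp. 100–115.

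[15] K. Svanberg, *The method of moving asymptotes—a new method for structural optimization*, Internat. J. Numer. Methods Engrg., 24 (1987), pp. 359–373.

[16] K. Svanberg, *A class of globally convergent optimization methods based on conservative convex separable approximations*, SIAM J. Optim., 12 (2002), pp. 555–573.

[17] D. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc., 76 (1954), pp. 92–111.

[18] *Adaptive gradient descent breaks the silver rate*, arXiv:2612.38130.

[19] *Stepsize-based acceleration of gradient descent with unknown smoothness constants*, arXiv:2612.49304.
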